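\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Proj}{\operatorname{Proj}_{\mathcal K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Leader's Optimality System in a Constrained Backward Stackelberg Game: a Short Proof by Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Feng, Hu and Huang on the leader's problem in a linear-quadratic backward Stackelberg game with pointwise and expectation constraints. The theorem describes the optimal controls by backward-forward stochastic differential equations (BFSDEs) with a projected terminal condition, together with a Karush-Kuhn-Tucker (KKT) system. The setting is that of the original proof. The coefficients are bounded and random, the control weights have bounded inverses, and the terminal weight is positive definite. The leader's problem is convex, finite and strictly feasible, and its state equation is uniquely solvable for all square-integrable controls. We build the adjoint process by adding a state to the solution of a forward equation, and we obtain the multiplier as an infimum of slopes. Necessity and sufficiency then come from a single chain of two inequalities. No operator representation, separation theorem or saddle point theorem is used. An example shows that necessity can fail if the state equation is solvable only for admissible controls and their linear combinations.
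\end{abstract}

\noindent{\bf Key words:} Stackelberg game, backward stochastic differential equation, terminal perturbation, adjoint equation, Karush-Kuhn-Tucker system.

\section{Introduction}

Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, let $\mathbb F=\{\mathcal F_t\}_{t\ge0}$ be its augmented filtration, and fix $T>0$. A leader $\mathcal A_L$ and a follower $\mathcal A_F$ act on the $\R^n$-valued backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
dX=[AX+B_1u_1+B_2u_2+CZ]\,ds+Z\,dW,\qquad X(T)=\xi .
\end{equation}
The leader chooses the terminal value $\xi$ and the $\R^{m_1}$-valued process $u_1$. The follower chooses the $\R^{m_2}$-valued process $u_2$. Given a nonempty closed convex set $\mathcal K\subset\R^n$, a vector $\alpha\in\R^n$ and a number $\beta$, the terminal value must satisfy
\begin{equation}\label{constraints}
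\xi\in\mathcal K\ \text{ a.s.}\quad\text{(pointwise constraint)},\qquad
\ip{\alpha}{\E\xi}\ge\beta\quad\text{(expectation constraint)}.
\end{equation}
The two costs are
\begin{equation}\label{costs}
\begin{aligned}
J_1(\xi,u_1,u_2)&=\tfrac12\E\Big\{\int_0^T\!\big[\ip{Q_1X}{X}+\ip{S_1Z}{Z}+\ip{R^1_{11}u_1}{u_1}\big]ds\\
&\hspace{14em}+\ip{H_1X(0)}{X(0)}+\ip{G_1\xi}{\xi}\Big\},\\
J_2(\xi,u_1,u_2)&=\tfrac12\E\Big\{\int_0^T\!\big[\ip{Q_2X}{X}+\ip{S_2Z}{Z}+\ip{R^2_{22}u_2}{u_2}\big]ds+\ip{H_2X(0)}{X(0)}\Big\}.
\end{aligned}
\end{equation}
The follower minimizes $J_2$ after learning $(\xi,u_1)$, and the leader minimizes $J_1$ in anticipation of this response.

This game is due to Feng, Hu and Huang \cite{FHH}. Their main result, \cite[Theorem 4.2]{FHH}, describes the leader's optimal controls by coupled BFSDEs and a KKT system. Our purpose is to prove it more simply. We first review the related work and the origin of the ideas used below.

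\textbf{Stackelberg games.} Yong \cite{Y02} treated stochastic linear-quadratic leader-follower games with a forward state. Zheng and Shi \cite{ZS} considered a backward state with deterministic coefficients and a prescribed terminal value. Gou, Huang, Long and Kang \cite{GHLK} studied a forward game with affine constraints under uniform convexity, and obtained their multipliers by separating convex sets. In this literature the first variation of the cost is computed by It\^o's formula. Our Lemma \ref{expansion} is this classical computation; compare the proof of \cite[Theorem 4.1]{GHLK}.

\textbf{Terminal perturbation and duality.} The use of the terminal value of a BSDE as a control is found in \cite{EPQ,JZ}. For the present game, \cite{FHH} represents $J_1$ by three bounded operators, defined through two auxiliary systems of four equations each (Proposition 4.1 there). A first-order condition is derived from this representation (Lemma 4.2). The existence of a multiplier and the saddle point theorem are taken from \cite{R} (Proposition 4.9 and Theorem 4.1), and the auxiliary systems are then recombined (Lemma 4.5). In place of the results from \cite{R} we use two elementary devices, both old. One is the comparison of slopes in the one-dimensional step of the Hahn-Banach theorem. The other is the usual derivation of complementary slackness, as in \cite[Section 5.5.2]{BV}.

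\textbf{Backward equations read forwards.} A backward equation can be viewed as a forward one in which the initial value and the martingale integrand are inputs; see \cite{KZ,MY,Y99}. We apply this idea to the leader's adjoint equation. That equation is fully coupled, and \cite[Proposition 4.1]{FHH} uses its solution without constructing it.

The contributions of this paper are as follows.
\begin{itemize}
\item We prove \cite[Theorem 4.2]{FHH} from three textbook facts: solvability of linear forward equations, It\^o's product rule, and the description of the nearest point of a convex set in $\R^n$. The hypotheses are those of that theorem, together with the well-posedness of the state equation on which its original proof relies, called (W) below.
\item We show by superposition that (W) already makes the adjoint equation uniquely solvable. No sign or smallness condition is needed.
\item We show that the necessity part of the theorem is false if (W) is required for admissible controls only.
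\end{itemize}
The solvability criteria in \cite[Section 5]{FHH} are separate results and are not revisited.

Section 2 formulates the leader's problem. Section 3 constructs the adjoint process, and Section 4 proves the theorem. Section 5 explains the role of (W) and is not needed for the proof.

\section{Preliminaries and formulation of the problem of $\mathcal A_L$}

Write $L^2_{\mathcal F_T}$ for the square-integrable $\mathcal F_T$-measurable random vectors in $\R^n$, and $\mathcal U_{\mathcal K}$ for those with values in $\mathcal K$. Write $L^2_{\mathbb F}$ for the progressively measurable processes with $\E\int_0^T|\phi|^2ds<\infty$, and $\mathcal U_i$ for those with values in $\R^{m_i}$. Write $\mathcal S^2$ for the continuous adapted processes with $\E\sup_{s\le T}|\phi(s)|^2<\infty$. In all equations, solutions are understood to have $X,Y,g,h\in\mathcal S^2$ and $Z,q\in L^2_{\mathbb F}$. Their initial values are deterministic, since $\mathcal F_0$ is trivial. We keep the labels of \cite{FHH} for the assumptions.
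\begin{description}
\item[(H1)] $A,B_1,B_2,C$ are bounded and progressively measurable.
\item[(H2)] All weights in \eqref{costs} are symmetric and bounded. $H_1,H_2$ are deterministic, $G_1$ is $\mathcal F_T$-measurable, and the others are progressively measurable.
\item[(H3)] $R^2_{22}$ has a bounded inverse.
\item[(H4)] $R^1_{11}$ has a bounded inverse, and $G_1$ is a.s.\ positive definite.
\item[(F)] $\inf_{k\in\mathcal K}\ip{\alpha}{k}<\beta<\sup_{k\in\mathcal K}\ip{\alpha}{k}$.
\end{description}

Put $N=B_2(R^2_{22})^{-1}B_2^\top$, which is bounded and symmetric. The follower responds with $u_2=(R^2_{22})^{-1}B_2^\top Y$ (see Remark \ref{follower}), where
\begin{equation}\label{state}
\left\{\begin{aligned}
&dY=[-A^\top Y+Q_2X]\,ds+[-C^\top Y+S_2Z]\,dW,\\
&dX=[AX+NY+CZ+B_1u_1]\,ds+Z\,dW,\\
&Y(0)=H_2X(0),\qquad X(T)=\xi .
\end{aligned}\right.
\end{equation}
This is the leader's state equation. A \emph{control} is a pair $w=(\xi,u_1)$ in $\mathcal H=L^2_{\mathcal F_T}\times\mathcal U_1$.
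\begin{description}
\item[(W)] For each $w\in\mathcal H$, equation \eqref{state} has a unique solution $(Y,X,Z)$, called the \emph{state} of $w$.
\end{description}

\begin{remark}
Condition (W) carries no label in \cite{FHH}, but it is part of the setting there. Section 4 of that paper starts from the unique solvability of \eqref{state}, and its Proposition 4.1, on which Theorem 4.2 rests, uses the state of every $w\in\mathcal H$. Example \ref{example} shows that the theorem would be false if well-posedness were understood for admissible controls only.
\end{remark}

Let $J_1(w)$ be the first cost in \eqref{costs}, evaluated along the state of $w$. By uniqueness the state is linear in $w$, so $J_1$ is a quadratic form on $\mathcal H$. Set
\[
\mathcal V=\mathcal U_{\mathcal K}\times\mathcal U_1,\qquad c(w)=\ip{\alpha}{\E\xi}-\beta .
\]
A control is \emph{admissible} if it satisfies \eqref{constraints}, that is, if $w\in\mathcal V$ and $c(w)\ge0$. The leader's problem is
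\[
\textbf{(P):}\qquad\text{minimize } J_1(w)\quad\text{over all admissible } w .
\]
Denote its infimum by $\mu_p$. For $\lambda\ge0$ put
\[
L(\lambda;w)=J_1(w)-\lambda c(w),\qquad K(\lambda)=\inf_{w\in\mathcal V}L(\lambda;w).
\]
For every admissible $w$ and every $\lambda\ge0$,
\begin{equation}\label{chain}
K(\lambda)\le L(\lambda;w)\le J_1(w).
\end{equation}
In particular $K(\lambda)\le\mu_p$.

\begin{definition}
Problem (P) is \emph{convex} if $J_1$ is convex on the admissible set, \emph{finite} if $\mu_p>-\infty$, and \emph{solvable} if $\mu_p$ is attained. A \emph{KT-coefficient} is a number $\lambda\ge0$ with $K(\lambda)=\mu_p>-\infty$. If one exists, (P) is \emph{KT-admissible}.
\end{definition}

We use the following standard facts; for the first two see \cite[Chapter 1]{YZ}.
\begin{enumerate}
\item[(i)] A linear forward stochastic differential equation with bounded progressively measurable coefficients, inhomogeneous terms in $L^2_{\mathbb F}$ and a deterministic initial value has a unique solution in $\mathcal S^2$.
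\item[(ii)] If $\phi_j\in\mathcal S^2$ and $d\phi_j=b_j\,ds+\sigma_j\,dW$ with $b_j,\sigma_j\in L^2_{\mathbb F}$ for $j=1,2$, then
\[
\E\ip{\phi_1}{\phi_2}\Big|_0^T=\E\int_0^T\big[\ip{b_1}{\phi_2}+\ip{\phi_1}{b_2}+\ip{\sigma_1}{\sigma_2}\big]ds .
\]
\item[(iii)] For fixed $\omega$, let $\Proj[y]$ be the point of $\mathcal K$ nearest to $y\in\R^n$ in the norm $\ip{G_1\cdot}{\cdot}^{1/2}$. A point $x\in\mathcal K$ equals $\Proj[y]$ if and only if $\ip{G_1(x-y)}{k-x}\ge0$ for all $k\in\mathcal K$.
\end{enumerate}

\section{Adjoint equation for $\mathcal A_L$}

Let $w$ have state $(Y,X,Z)$. An \emph{adjoint} of $w$ is a solution $(g,h,q)$ of
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
&dg=[-A^\top g+Q_2h+Q_1X]\,ds+[-C^\top g+S_2q+S_1Z]\,dW,\\
&dh=[Ah+Ng+Cq]\,ds+q\,dW,\\
&g(0)=H_2h(0)+H_1X(0),\qquad h(T)=0 .
\end{aligned}\right.
\end{equation}
This system has the same homogeneous part as \eqref{state}. We can therefore solve it forwards, ignoring the terminal condition, and then cancel the terminal error with a state.

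\begin{lemma}\label{existence}
Under {\rm(H1)--(H3)} and {\rm(W)}, every $w\in\mathcal H$ has a unique adjoint.
\end{lemma}

\begin{proof}
Put $q=0$ in the two differential equations of \eqref{adjoint}. By (i) they have a solution $(g^0,h^0)\in\mathcal S^2$ starting from $g^0(0)=H_1X(0)$, $h^0(0)=0$. Thus $(g^0,h^0,0)$ satisfies all of \eqref{adjoint} except possibly the terminal condition. Let $(Y^0,X^0,Z^0)$ be the state of the control $(-h^0(T),0)\in\mathcal H$. By linearity,
\[
(g,h,q)=(g^0+Y^0,\ h^0+X^0,\ Z^0)
\]
solves \eqref{adjoint}. The difference of two adjoints is a state of the zero control, and so vanishes.
\end{proof}

\begin{lemma}\label{expansion}
Assume {\rm(H1)--(H3)} and {\rm(W)}. Let $w=(\xi,u_1)\in\mathcal H$ have adjoint $(g,h,q)$, and let $\lambda\ge0$. For every $\delta=(\zeta,v)\in\mathcal H$,
\begin{equation}\label{identity}
L(\lambda;w+\delta)-L(\lambda;w)=\ell(\delta)+J_1(\delta),
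\end{equation}
where
\[
\ell(\delta)=\E\ip{G_1\xi+g(T)-\lambda\alpha}{\zeta}+\E\int_0^T\ip{R^1_{11}u_1-B_1^\top g}{v}\,ds .
\]
\end{lemma}

\begin{proof}
Let $(y,x,z)$ be the state of $\delta$. Expanding the squares shows that the left side of \eqref{identity} equals
\[
J_1(\delta)+\E\ip{G_1\xi-\lambda\alpha}{\zeta}+\E\int_0^T\ip{R^1_{11}u_1}{v}\,ds+I,
\]
where $I=\ip{H_1X(0)}{x(0)}+\E\int_0^T[\ip{Q_1X}{x}+\ip{S_1Z}{z}]\,ds$. Apply (ii) to $\ip{g}{x}$ and to $\ip{h}{y}$. The terms containing $A$ and $C$ cancel, leaving
\begin{align*}
\E\ip{g(T)}{\zeta}-\ip{g(0)}{x(0)}
&=\E\int_0^T\!\big[\ip{Q_2h+Q_1X}{x}+\ip{S_2q+S_1Z}{z}+\ip{g}{Ny+B_1v}\big]ds,\\
-\ip{h(0)}{H_2x(0)}
&=\E\int_0^T\!\big[\ip{h}{Q_2x}+\ip{q}{S_2z}+\ip{Ng}{y}\big]ds .
\end{align*}
Subtract, using $g(0)=H_2h(0)+H_1X(0)$ and the symmetry of $H_2,Q_2,S_2,N$. This gives $I=\E\ip{g(T)}{\zeta}-\E\int_0^T\ip{B_1^\top g}{v}\,ds$, and \eqref{identity} follows.
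\end{proof}

\section{Solution of problem (P)}

\subsection{Convexity and the expectation constraint}

\begin{lemma}\label{multiplier}
Assume {\rm(H1)--(H3)}, {\rm(W)} and {\rm(F)}, and let {\rm(P)} be convex.
\begin{enumerate}
\item[\rm(a)] $J_1(w-w')\ge0$ for all $w,w'\in\mathcal V$, and $J_1$ is convex on $\mathcal V$.
\item[\rm(b)] If {\rm(P)} is also finite, then a KT-coefficient is given by
\begin{equation}\label{lambda}
\lambda_0=\inf\Big\{\frac{J_1(w)-\mu_p}{c(w)}\ :\ w\in\mathcal V,\ c(w)>0\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By (F) there is a constant control $w^\circ=(k,0)\in\mathcal V$ with $c(w^\circ)>0$.

(a) Since $J_1$ is a quadratic form,
\[
tJ_1(w)+(1-t)J_1(w')-J_1(tw+(1-t)w')=t(1-t)J_1(w-w').
\]
So $J_1$ is convex on a convex set exactly when it is nonnegative on differences of its points. If $w,w'\in\mathcal V$ and $\varepsilon>0$ is small, then $(1-\varepsilon)w^\circ+\varepsilon w$ and $(1-\varepsilon)w^\circ+\varepsilon w'$ are admissible. Hence $\varepsilon^2J_1(w-w')\ge0$.

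(b) Put $f=J_1-\mu_p$, which is nonnegative on admissible controls. The set in \eqref{lambda} is nonempty because of $w^\circ$, so $0\le\lambda_0<\infty$. As $K(\lambda_0)\le\mu_p$, it suffices to prove $f(w)\ge\lambda_0c(w)$ for all $w\in\mathcal V$. This is clear if $c(w)\ge0$. Suppose $c(w)=-b<0$, and take any $w'\in\mathcal V$ with $c(w')=a>0$. The control $(aw+bw')/(a+b)$ lies in $\mathcal V$ and has $c=0$, so it is admissible. Convexity on $\mathcal V$ gives $af(w)+bf(w')\ge0$, that is, $f(w')/a\ge-f(w)/b$. Taking the infimum over $w'$ yields $\lambda_0\ge-f(w)/b$, as required.
\end{proof}

\subsection{The pointwise constraint}

\begin{lemma}\label{pointwise}
Assume {\rm(H1)--(H4)}, {\rm(W)} and {\rm(F)}, and let {\rm(P)} be convex. Let $\lambda\ge0$, and let $w=(\xi,u_1)\in\mathcal V$ have adjoint $(g,h,q)$. Then $L(\lambda;w)=K(\lambda)$ if and only if
\begin{equation}\label{control}
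\xi=\Proj\big[G_1^{-1}(\lambda\alpha-g(T))\big],\qquad u_1=(R^1_{11})^{-1}B_1^\top g .
\end{equation}
\end{lemma}

\begin{proof}
The control $w$ minimizes $L(\lambda;\cdot)$ on $\mathcal V$ if and only if $\ell(w'-w)\ge0$ for all $w'\in\mathcal V$. For necessity, take $\delta=t(w'-w)$ in \eqref{identity}, divide by $t$ and let $t\downarrow0$. For sufficiency, take $\delta=w'-w$ and use Lemma \ref{multiplier}(a).

Put $p=G_1\xi+g(T)-\lambda\alpha\in L^2_{\mathcal F_T}$. Since $\mathcal U_1$ is a linear space, the condition on $\ell$ says that $R^1_{11}u_1=B_1^\top g$ and that $\E\ip{p}{\xi'-\xi}\ge0$ for all $\xi'\in\mathcal U_{\mathcal K}$. The latter is equivalent to
\begin{equation}\label{normal}
\text{almost surely,}\qquad \ip{p}{k-\xi}\ge0\quad\text{for all }k\in\mathcal K .
\end{equation}
Indeed, \eqref{normal} clearly implies it. Conversely, fix $k\in\mathcal K$, and let $\xi'$ equal $k$ on the event $\{\ip{p}{k-\xi}<0\}$ and $\xi$ elsewhere. Then $\xi'\in\mathcal U_{\mathcal K}$, so this event is null. Letting $k$ run through a countable dense subset of $\mathcal K$ gives \eqref{normal}. By (iii), \eqref{normal} is the first equation of \eqref{control}.
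\end{proof}

\subsection{Characterization of the optimal controls}

Substituting \eqref{control} into \eqref{state} and appending \eqref{adjoint}, we obtain
\[
\textbf{(BFSDE-1):}\quad\left\{\begin{aligned}
&dY=[-A^\top Y+Q_2X]\,ds+[-C^\top Y+S_2Z]\,dW,\\
&dX=[AX+NY+CZ+B_1(R^1_{11})^{-1}B_1^\top g]\,ds+Z\,dW,\\
&dg=[-A^\top g+Q_2h+Q_1X]\,ds+[-C^\top g+S_2q+S_1Z]\,dW,\\
&dh=[Ah+Ng+Cq]\,ds+q\,dW,\\
&Y(0)=H_2X(0),\qquad g(0)=H_2h(0)+H_1X(0),\\
&X(T)=\Proj\big[G_1^{-1}(\lambda\alpha-g(T))\big],\qquad h(T)=0 .
\end{aligned}\right.
\]
It is accompanied by
\[
\textbf{(KKT):}\qquad\lambda\ge0,\qquad\E\ip{\alpha}{X(T)}\ge\beta,\qquad\lambda\big(\beta-\E\ip{\alpha}{X(T)}\big)=0 .
\]

\begin{theorem}[Feng, Hu and Huang {\cite[Theorem 4.2]{FHH}}]\label{main}
Assume {\rm(H1)--(H4)}, {\rm(W)} and {\rm(F)}, and let {\rm(P)} be convex and finite.
\begin{enumerate}
\item[\rm(a)] Problem {\rm(P)} is KT-admissible.
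\item[\rm(b)] If $(\lambda;Y,g,X,Z,h,q)$ solves {\rm(BFSDE-1)} and {\rm(KKT)}, then $\lambda$ is a KT-coefficient and \eqref{control} defines an optimal control.
\item[\rm(c)] Every optimal control arises in this way.
\end{enumerate}
In particular, {\rm(P)} is solvable if and only if {\rm(BFSDE-1)} and {\rm(KKT)} have a common solution.
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{multiplier}(b). For the rest, let $\lambda\ge0$ and let $w$ be admissible. Since $K(\lambda)\le\mu_p\le J_1(w)$,
\begin{equation}\label{equiv}
\begin{aligned}
\lambda\text{ is a KT-coefficient and }w\text{ is optimal}
&\iff\text{both inequalities in \eqref{chain} are equalities}\\
&\iff\text{\eqref{control} holds and }\lambda c(w)=0 .
\end{aligned}
\end{equation}
The last step is Lemma \ref{pointwise}, applied with the adjoint given by Lemma \ref{existence}.

Given a solution as in (b), define $w$ by \eqref{control}. Then $\xi=X(T)$ is square-integrable and $\mathcal K$-valued, and $u_1\in\mathcal U_1$. By (BFSDE-1), the state of $w$ is $(Y,X,Z)$ and its adjoint is $(g,h,q)$. By (KKT), $w$ is admissible and $\lambda c(w)=0$. So \eqref{equiv} gives (b).

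If $w$ is optimal, apply \eqref{equiv} with $\lambda=\lambda_0$. It shows that $\lambda_0$, the state of $w$ and the adjoint of $w$ satisfy \eqref{control}, (BFSDE-1) and (KKT). This is (c).
\end{proof}

\begin{remark}\label{follower}
To return to the game, let $w=(\xi,u_1)$ have state $(Y,X,Z)$ and put $\bar u_2=(R^2_{22})^{-1}B_2^\top Y$. For $v\in\mathcal U_2$, let $(x,z)$ solve \eqref{bsde} with $(\xi,u_1,u_2)$ replaced by $(0,0,v)$. Applying (ii) to $\ip{Y}{x}$ gives
\[
\ip{H_2X(0)}{x(0)}+\E\int_0^T\big[\ip{Q_2X}{x}+\ip{S_2Z}{z}+\ip{R^2_{22}\bar u_2}{v}\big]ds=0 .
\]
Hence $J_2(\xi,u_1,\bar u_2+v)=J_2(\xi,u_1,\bar u_2)+J_2(0,0,v)$. If the follower's problem is convex, meaning $J_2(0,0,\cdot)\ge0$, then $\bar u_2$ is a best response. In that case each solution in Theorem \ref{main}(b) yields an open-loop Stackelberg equilibrium.
\end{remark}

\section{The role of well-posedness}

Problem (P) can be stated under a condition weaker than (W):
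\begin{description}
\item[(W$_0$)] Equation \eqref{state} has a unique solution for each admissible control.
\end{description}
Assume the hypotheses of Theorem \ref{main} with (W$_0$) in place of (W). The zero control then has only the zero state. So the controls that have a state form a linear space $\mathcal H_0$, on which the state is unique and linear. For $w\in\mathcal V$ and small $\varepsilon>0$, this space contains both $w^\circ$ and $(1-\varepsilon)w^\circ+\varepsilon w$. Therefore $\mathcal V\subset\mathcal H_0$. When $\mathcal K$ is $\R^n$ or the nonnegative orthant, $\mathcal V$ spans $\mathcal H$, and (W$_0$) is the same as (W).

For general $\mathcal K$, the proof of Lemma \ref{multiplier} is unchanged. The proofs of Lemmas \ref{expansion} and \ref{pointwise} apply in $\mathcal H_0$ to every $w$ that has an adjoint. In part (b) of the theorem an adjoint is supplied by the given solution. Thus (a) and (b) remain true under (W$_0$). Part (c) does not.

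\begin{example}\label{example}
Let $T=1$, $n=2$, $m_1=m_2=1$ and $\eta=2+\sin W(1)$. Let $A,C,B_1,Q_1,Q_2,H_1,H_2$ vanish, let $R^1_{11}=R^2_{22}=1$, and take
\[
B_2=\begin{pmatrix}0\\1\end{pmatrix},\qquad
S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
S_2=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad G_1=\eta^{-1}I_2 .
\]
Let $\mathcal K=\R\times\{0\}$, $\alpha=(1,0)^\top$ and $\beta=2$. Then (H1)--(H4) and (F) hold. We write coordinates as superscripts, and use the identity $\int_0^1\big(\int_0^s\phi\,dW\big)ds=\int_0^1(1-s)\phi\,dW$.

\emph{The state.} Equation \eqref{state} gives $Y^{(1)}=0$, $Y^{(2)}(t)=-\int_0^tZ^{(2)}dW$ and
\[
\xi^{(1)}=X^{(1)}(0)+\int_0^1Z^{(1)}dW,\qquad \xi^{(2)}=X^{(2)}(0)+\int_0^1sZ^{(2)}dW .
\]
For $\xi\in\mathcal U_{\mathcal K}$ we have $\xi^{(2)}=0$, which forces $Z^{(2)}=Y^{(2)}=X^{(2)}=0$. The martingale representation theorem determines $(X^{(1)},Z^{(1)})$. So (W$_0$) holds.

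\emph{The optimal control.} Since $\E\eta=2$, on $\mathcal V$ we have
\[
2J_1(w)=\E\frac{(\xi^{(1)})^2}{\eta}+\E\int_0^1u_1^2\,ds
=2+2c(w)+\E\frac{(\xi^{(1)}-\eta)^2}{\eta}+\E\int_0^1u_1^2\,ds .
\]
Thus (P) is convex and finite, and its only optimal control is $\xi=(\eta,0)^\top$, $u_1=0$. For this control $Z^{(1)}(s)=e^{(s-1)/2}\cos W(s)$.

\emph{The adjoint.} An adjoint of this control would satisfy $g^{(2)}(t)=\int_0^t(Z^{(1)}-q^{(2)})\,dW$ and
\[
0=h^{(2)}(1)=h^{(2)}(0)+\int_0^1\big[(1-s)Z^{(1)}+s\,q^{(2)}\big]dW .
\]
Hence $q^{(2)}(s)=-(1-s)Z^{(1)}(s)/s$. As $Z^{(1)}$ is continuous and $Z^{(1)}(0)\ne0$, we get $\int_0^1|q^{(2)}|^2ds=\infty$ almost surely. So the optimal control has no adjoint. By part (b), (BFSDE-1) and (KKT) have no common solution, although (P) is solvable.
\end{example}

\section*{Conclusion}

Under the hypotheses of Theorem \ref{main}, the leader's optimality system follows from one superposition, one application of It\^o duality, a comparison of slopes and a pointwise test of the terminal value. Solvability of the state equation outside the span of the admissible controls enters only in the construction of the adjoint, and Example \ref{example} shows that it cannot simply be dropped.

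\end{document}
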